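# The Price of a Time Grid in Information Monitoring with an Uncertain Probe Spacing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein, Gal and Reiner schedule probes of an information source, at least $\delta$ time units apart, by optimizing over a grid of $N$ permitted times. They prove an additive error of $O(1/N)$ for an evenly spaced grid whose step divides $\delta$. We study what is possible when the grid is chosen knowing only that $\delta$ lies in a given interval of length $\Delta$. Errors are measured in the worst case over the interval, the probe budget, and bounded update and importance functions.

For $\Delta\le 1/N$, we show that the best possible error is $\Theta(1/N+(\Delta/N)^{2/5})$. In particular, if $\delta$ is known to within $1/N$, the best error is $\Theta(N^{-4/5})$, while every evenly spaced grid has error $\Omega(N^{-2/3})$. If $\delta$ is unrestricted, we give a grid with error $O(N^{-2/3})$ and prove that, for large $N$, no grid attains $N^{-0.771}$. The latter proof extracts from any accurate grid a small set of integers containing progressions with many differences. It also shows that the exponent $2/3$ is optimal if the arithmetic Kakeya conjecture holds.

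## 1 Introduction

Suppose that a client keeps a copy of a remote resource current by polling it. The server allows at most $n$ probes during a planning period and requires them to be at least $\delta$ apart. Eckstein, Gal and Reiner [5] minimize the client's expected obsolescence cost under these constraints. They restrict the probes to a finite grid and solve the restricted problem exactly by dynamic programming.

Their Proposition 8 and Corollary 9 show that an even grid of $N$ steps adds only $O(1/N)$ to the optimal cost, uniformly in $n$ and $\delta$. When $\delta>0$, however, they require $\delta$ to be an exact multiple of the step. This matters if the grid is fixed first, for example as a timetable shared by servers with different rules, or if the server's rule is known only approximately.

We show that such a hypothesis cannot be dropped, however cleverly the grid is designed. The difficulty is that rounding errors accumulate. When consecutive probes are exactly $\delta$ apart, delaying one delays the next. The client can catch up only by omitting a probe.

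Normalize the period to $[0,1]$, and bound the update intensity and the importance function by 1. Suppose the designer knows an interval of length $\Delta$ containing $\delta$ and may place $N$ points anywhere. Our main results on the best worst-case error are as follows.

| Knowledge of $\delta$ | Best possible error | Source |
|---|---|---|
| $\Delta\le N^{-3/2}$ | $\Theta(1/N)$ | Corollary 10 |
| $N^{-3/2}\le\Delta\le 1/N$ | $\Theta((\Delta/N)^{2/5})$ | Corollary 10 |
| None | between $N^{-0.771}$ and $O(N^{-2/3})$ | Proposition 5, Corollary 13 |

These bounds are unconditional, and the lower bounds use only step functions with values $1/8$ and $1$. Thus the rate of [5] cannot be improved, and it survives exactly when $\Delta=O(N^{-3/2})$. At $\Delta=1/N$, even spacing is the wrong design: it has error $\Omega(N^{-2/3})$, whereas a union of about $N^{1/5}$ coarse grids, with a few added points, attains $O(N^{-4/5})$.

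We do not close the gap in the last row unconditionally. We prove that the arithmetic Kakeya conjecture, even in its weaker polynomial-length form, closes it at the exponent $2/3$. Kakeya sets also yield better grids. For $\Delta=N^{-\beta}$ with fixed $\beta>1/3$, a construction from quadratic residues improves on $N^{-2/3}$ by a factor $\exp(\Omega(\log N/\log\log N))$.

All these exponents concern bounds that are uniform in $\delta$, as the bound of [5] is. If $\delta$ stays above a fixed constant, the rate $1/N$ remains attainable. The hardest instances for error $\epsilon$ have $\delta$ of order $\sqrt\epsilon$, and Proposition 9 gives the dependence on $\delta$ explicitly.

Section 2 defines the model. Section 3 constructs grids, and Section 4 proves matching lower bounds for narrow intervals. Section 5 treats wide intervals. Section 6 reviews related work, and Section 7 lists the remaining questions.

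## 2 Cost and grid models

### 2.1 Cost model

We use the model of [5, 7]. The update intensity $\lambda$ and the importance function $a$ are measurable maps from $[0,1]$ to $[0,1]$. For a period of length $T$ and upper bounds $\bar\lambda,\bar a$, times scale by $T$ and costs by $\bar a\bar\lambda T^2$.

A *schedule* is a sequence $0=p_0<\dots<p_m=1$. It is *$\delta$-spaced* if every gap $p_i-p_{i-1}$ is at least $\delta$. Its expected cost is

$$
\overline C(p)=\iint_{U(p)}\lambda(t)a(\tau)\,dt\,d\tau,\qquad
U(p)=\bigcup_{i=1}^m\{(t,\tau):p_{i-1}<t<\tau<p_i\}. \tag{1}
$$

The budget constraint is $m\le n$. This "at most $n$" convention is the one used in the statement of the politeness constraint in [5] and in its dynamic program. If exactly $n$ probes were required, a misaligned grid could have no feasible schedule.

**Lemma 1** *(i) Deleting an interior probe whose adjacent gaps are $g$ and $g'$ increases the cost by at most $gg'$.*

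*(ii) If $p$ and $q$ are nondecreasing sequences of equal length from 0 to 1, and $|p_i-q_i|\le\epsilon$ for all $i$, then $\overline C(q)\le\overline C(p)+2\epsilon$.*

**Proof.** The deletion adds a $g\times g'$ rectangle to $U(p)$. For (ii), a pair in $U(q)\setminus U(p)$ lying in the $i$th gap of $q$ has $t\le q_{i-1}+\epsilon$ or $\tau\ge q_i-\epsilon$. These pairs have area at most $2\epsilon(q_i-q_{i-1})$. Sum over $i$. □

### 2.2 Grid model

A *grid* is a finite set $\mathcal T\subset[0,1]$ containing 0 and 1. For $0<\delta\le1$, let $C^*$ be the least cost of a $\delta$-spaced schedule within budget. Let $C^{\mathcal T}$ be the least cost of such a schedule contained in $\mathcal T$. Define

$$
\operatorname{err}(\mathcal T,\delta)=\sup_{n,\lambda,a}\,(C^{\mathcal T}-C^*).
$$

Let $G(\epsilon;d,\Delta)$ be the least size of a grid whose error is at most $\epsilon$ for every $\delta\in[d,d+\Delta]$. Here and below, spacings exceeding 1 are ignored. The best worst-case error with $N$ points is

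$$
E(N,\Delta)=\sup_{0<d\le1}\ \inf_{|\mathcal T|\le N}\ \sup_{\delta\in[d,d+\Delta]}\operatorname{err}(\mathcal T,\delta).
$$

The grid may thus depend on the interval, but not on $n$, $\lambda$ or $a$. Our bounds involve the quantity

$$
k=\min\{d/\epsilon,\ 1/d\}\le\epsilon^{-1/2}. \tag{2}
$$

Roughly, $k$ is the number of consecutive probes that the client must be able to make without falling more than $\epsilon$ behind. Omitting one probe in every $d/\epsilon$ costs $O(\epsilon)$ in total, and there are at most $1/d$ probes altogether.

Table 1 collects the notation. Constants are absolute unless we indicate otherwise.

| Symbol | Meaning |
|---|---|
| $[d,d+\Delta]$ | Interval known to contain $\delta$ |
| $\operatorname{err}(\mathcal T,\delta)$ | Worst-case additive error of the grid $\mathcal T$ |
| $G(\epsilon;d,\Delta)$ | Fewest grid points giving error at most $\epsilon$ on the interval |
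| $E(N,\Delta)$ | Best error with $N$ points, for the worst $d$ |
| $k$ | $\min\{d/\epsilon,1/d\}$ |
| $h$ | $2^{15}\epsilon/k$; see (3) |
| $F_r(M)$ | Fewest integers containing $r$-term progressions with $M$ distinct positive differences |

Table 1: Notation.

## 3 Constructing Grids

Call a locally finite set $\mathcal S\subset\mathbb R$ *$(\delta,K,\epsilon)$-passable* if, for every real $x$, there are $s_0,\dots,s_K\in\mathcal S$ with

$$
s_0\ge x,\qquad s_j-s_{j-1}\ge\delta\quad(1\le j\le K),\qquad s_K\le x+K\delta+\epsilon .
$$

These inequalities imply $s_j\le x+j\delta+\epsilon$ for every $j$.

We need some additional points because the last probe is fixed at time 1. For example, when $\delta=1/2$ the only possible interior probe is at $1/2$. Let $\mathcal B_\epsilon$ consist of the fractions $i/m\in[0,1]$ with $m\le\epsilon^{-1/2}$ or $m=\lfloor1/\epsilon\rfloor$. It has $O(1/\epsilon)$ points.

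The next procedure is used only for analysis. It moves a $\delta$-spaced schedule $p$ with $m$ gaps onto $\mathcal B_\epsilon\cup\mathcal S$, assuming $\delta>\epsilon$. Call a gap *short* if it is less than $2\delta$.

**Algorithm 2**

1. Put $u=1-m\delta$.
   - If $u\le\epsilon$ and $m\le\epsilon^{-1/2}$, return the schedule $(i/m)_{i=0}^m$.
   - If $u\le\epsilon$ and $m>\epsilon^{-1/2}$, delete $p_{m-1}$.
   - If $u>\epsilon$, replace $p_i$ by $\min\{p_i,\ i\delta+u-\epsilon\}$ for every $i<m$.
2. Renumber the probes. Delete each interior probe whose index is divisible by $K$ and whose two adjacent gaps are short.
3. Split the remaining interior probes into maximal strings joined by short gaps. For each string $x_0<\dots<x_\ell$, let $q_0$ be the first point of $\mathcal S$ at or after $x_0$. For $j\ge1$, let $q_j$ be the first point of $\mathcal S$ at or after $\max\{x_j,q_{j-1}+\delta\}$. Replace each $x_j$ by $q_j$.

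**Lemma 3** *Let $0<\epsilon\le1/2$, and let $K\ge2$ be an integer with $K\ge\min\{\delta/\epsilon,1/\delta\}$. Suppose that $\delta\le\epsilon$ or that $\mathcal S$ is $(\delta,K,\epsilon)$-passable. Then the grid $\mathcal T=\mathcal B_\epsilon\cup(\mathcal S\cap[0,1])$ satisfies $\operatorname{err}(\mathcal T,\delta)\le10\epsilon$.*

**Proof.** We convert any $\delta$-spaced schedule $p$ into one on $\mathcal T$, adding no probes and at most $10\epsilon$ to the cost.

If $\delta\le\epsilon$, round each probe to the nearest multiple of $1/\lfloor1/\epsilon\rfloor$ and merge duplicates. This step length lies in $[\epsilon,2\epsilon]$, so the result is $\delta$-spaced and costs at most $2\epsilon$ more. Assume now that $\delta>\epsilon$, and run Algorithm 2.

*Step 1.* Both $p_i$ and $i/m$ lie in $[i\delta,i\delta+u]$. In the first case, the returned schedule therefore costs at most $2\epsilon$ more, and we are done. In the second case, $\delta<\sqrt\epsilon$ and every gap is at most $\delta+u\le2\delta$, so the deletion costs at most $4\epsilon$. In the third case, the probes move by at most $\epsilon$ and remain $\delta$-spaced, at a cost of at most $2\epsilon$. In both of the last two cases, the final gap is now at least $\delta+\epsilon$.

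*Step 2.* If $K\ge1/\delta$, nothing is deleted. Otherwise $K\ge\delta/\epsilon$. There are at most $1/(K\delta)$ deletions, no two adjacent, and each costs at most $4\delta^2$. Their total cost is at most $4\epsilon$.

A gap created by a deletion is not short. Hence every string in Step 3 has at most $K$ gaps, since a longer string would contain a probe that should have been deleted.

*Step 3.* We claim that $x_j\le q_j\le x_j+\epsilon$. Let $i\le j$ be the largest index such that $i=0$ or $x_i\ge q_{i-1}+\delta$. Apply passability with $x=x_i$. Induction gives $q_{i+v}\le s_v$ for $0\le v\le j-i$, and so

$$
q_j\le x_i+(j-i)\delta+\epsilon\le x_j+\epsilon .
$$

Gaps within a string are at least $\delta$ by construction. Gaps between strings are at least $2\delta-\epsilon>\delta$. The first gap does not shrink, and the last remains at least $\delta$. The result is therefore feasible, and this step costs at most $2\epsilon$. □

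**Lemma 4** *Let $K\ge2$ and $0<\epsilon\le1/2$.*

*(i) Some evenly spaced set with $O(K/\epsilon)$ points in $[0,1]$ is $(\delta,K,\epsilon)$-passable for every $\delta$.*

*(ii) Some set with $O(\epsilon^{-1}(1+K\Delta/\epsilon))$ points in $[0,1]$ is $(\delta,K,\epsilon)$-passable for every $\delta\in[d,d+\Delta]$ with $\delta>\epsilon$.*

**Proof.** For (i), take the multiples of $\epsilon/(K+1)$. The start and each of the $K$ steps lose at most one grid step.

For (ii), put $\eta=\epsilon/(2K)$ and $d_j=\max\{d,\epsilon\}+j\eta$ for $0\le j\le\lceil\Delta/\eta\rceil$. The number

$$
\gamma_j=\frac{d_j}{\lceil2d_j/\epsilon\rceil}
$$

lies in $[\epsilon/3,\epsilon/2]$, and $d_j$ is a multiple of it. Let $\mathcal S=\bigcup_j\gamma_j\mathbb Z$, which has the stated size. Given $\delta$, choose $d_j\in[\delta,\delta+\eta]$. Start at the first point of $\gamma_j\mathbb Z$ at or after $x$, and take steps of length $d_j$. The total delay is at most $\epsilon/2+K\eta=\epsilon$. □

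**Proposition 5** *Let $0<\epsilon\le1/2$.*

*(i) A single grid of $O(\epsilon^{-3/2})$ points has error at most $\epsilon$ for every $\delta\in(0,1]$. It consists of an evenly spaced set and $O(1/\epsilon)$ further points.*

*(ii) For all $d$ and $\Delta$, $G(\epsilon;d,\Delta)=O(\epsilon^{-1}+\Delta\epsilon^{-5/2})$.*

*(iii) If $\epsilon\le d\le1$ and $\Delta\le d$, then $G(\epsilon;d,\Delta)=O(\epsilon^{-1}\min\{1+k\Delta/\epsilon,\ k\})$.*

**Proof.** Apply Lemmas 3 and 4 with $\epsilon/10$ in place of $\epsilon$. For (i) and (ii), take $K=\lceil(10/\epsilon)^{1/2}\rceil$. For (iii), take $K=\lceil20k\rceil$, which suffices for all $\delta\in[d,2d]$. □

## 4 Lower Bounds for a Narrow Range of Spacings

We first show that an accurate grid must be able to follow any feasible sequence of probes closely.

**Lemma 6** *Suppose $\operatorname{err}(\mathcal T,\delta)\le\epsilon$. Let $P\subset[\delta,1-\delta]$ be a set whose points are at least $\delta$ apart. Then some $\delta$-spaced schedule $q\subset\mathcal T$ satisfies*

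$$
\sum_{x\in P}\min\{\operatorname{dist}(x,q),\ \delta/2\}\le\frac{4\epsilon}{\delta}.
$$

**Proof.** Extend $P\cup\{0,1\}$ to a $\delta$-spaced schedule $p$ with all gaps less than $2\delta$, and let the budget $n$ be its number of gaps. Put $w=\delta/2$. For each interior probe $p_i$, set $\lambda=1$ on $(p_i-w,p_i)$ and $a=1$ on $(p_i,p_i+w)$. Elsewhere, let both functions equal $1/8$. Within a gap of $p$, the times at which $a=1$ precede those at which $\lambda=1$. Thus $\lambda(t)a(\tau)\le1/8$ on $U(p)$.

Let $q$ be optimal on the grid, so that $\overline C(q)-\overline C(p)\le\epsilon$. For $0<i<n$, put $e_i=\min\{\operatorname{dist}(p_i,q),w\}$. The windows $(p_i-w,p_i+w)$ are disjoint, and each contains at most one probe of $q$.

The square $(p_i-w,p_i)\times(p_i,p_i+w)$ is disjoint from $U(p)$, and the integrand equals 1 on it. It meets $U(q)$ in area $we_i$. Hence $U(q)\setminus U(p)$ contributes at least $w\sum_i e_i$ to the cost of $q$.

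Next we bound the area of $U(p)\setminus U(q)$. An interior probe $y$ of $q$ in a gap $(s,f)$ of $p$ accounts for area at most $(y-s)(f-y)$. This is at most $2\delta e_i$ if $y$ lies in the $i$th window, and at most $\delta^2=2\delta w$ if it lies in no window. Since $q$ respects the budget, there are no more probes of the second kind than there are empty windows. Each empty window has $e_i=w$. The total area is therefore at most $2\delta\sum_i e_i$, and

$$
\epsilon\ge\overline C(q)-\overline C(p)\ge\Big(w-\frac{2\delta}{8}\Big)\sum_i e_i=\frac\delta4\sum_i e_i .\qquad\square
$$

We apply this lemma to progressions with difference $\delta$ and many different starting points. For the lower bounds, we assume

$$
200\epsilon\le d\le\tfrac18,\qquad\text{and put}\qquad h=2^{15}\epsilon/k. \tag{3}
$$

**Lemma 7** *Assume (3), $\delta\in[d,2d]$, and $\operatorname{err}(\mathcal T,\delta)\le\epsilon$. Then there exist:*

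- *a set $X$ of at most $1/\epsilon$ real numbers, called targets, at least $200\epsilon$ apart;*
- *a map $y:X\to\mathcal T$ with $|y(x)-x|\le64\epsilon$;*
- *a partition of $X$ into at most $1/(k\epsilon)$ runs, each a progression with difference $\delta$,*

*with the following properties.*

*(i) If $x$ and $x+j\delta$ lie in the same run and $j\ge0$, then $y(x+j\delta)-y(x)\ge j\delta$.*

*(ii) Call $x$ steady if also $y(x+j\delta)-y(x)\le j(\delta+h)$ for all such $j$. For each integer $r$ with $1\le r\le1+k/160$, at least $1/(6400\epsilon)$ targets are steady and have at least $r-1$ successors in their runs.*

**Proof.** Let $\sigma=\delta/\lfloor\delta/(200\epsilon)\rfloor$, so that $200\epsilon\le\sigma\le400\epsilon$ and $\sigma\le\delta\le1/4$. The set $X_0=\sigma\mathbb Z\cap[1/4,3/4]$ has between $1/(4\sigma)$ and $1/\epsilon$ points. It splits into at most $\delta/\sigma$ progressions with difference $\delta$. Apply Lemma 6 to each progression separately.

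Let $X$ consist of those $x\in X_0$ for which the corresponding schedule has a probe within $64\epsilon$ of $x$. This probe is unique because $64\epsilon<\delta/2$, and we call it $y(x)$. Each progression loses at most $1/(16\delta)$ points, so $|X_0\setminus X|\le1/(16\sigma)$. The runs are the maximal strings of consecutive points of $X$ in each progression. Property (i) holds because the schedules are $\delta$-spaced.

To count runs, call a point of a progression *missed* if its distance from the schedule is at least $\delta/2$. Each progression has at most $8\epsilon/\delta^2$ missed points. Along a string with no missed points, the nearest probes are distinct and at least $\delta$ apart. Their signed offsets from the progression are therefore nondecreasing. The offsets lying in $[-64\epsilon,64\epsilon]$ occur consecutively, so such a string contains at most one run. The total number of runs is at most

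$$
\frac\delta\sigma\Big(1+\frac{8\epsilon}{\delta^2}\Big)=\frac{\delta+8\epsilon/\delta}{\sigma}\le\frac{10}{k\sigma}\le\frac1{k\epsilon}.
$$

Within a run, the offset $o(x)=y(x)-x$ is nondecreasing and grows by at most $128\epsilon$. Take the first unsteady target $x$, and choose $j$ with $o(x+j\delta)-o(x)>jh$. Discard the $j$ targets $x,\dots,x+(j-1)\delta$, and continue from $x+j\delta$ in the same way. This discards every unsteady target, and at most $128\epsilon/h=k/256$ targets per run. There are consequently at most $10/(256\sigma)<1/(16\sigma)$ unsteady targets.

Finally, at most $10(r-1)/(k\sigma)\le1/(16\sigma)$ targets have fewer than $r-1$ successors. The number of targets counted in (ii) is at least

$$
\frac1{4\sigma}-\frac3{16\sigma}=\frac1{16\sigma}\ge\frac1{6400\epsilon}.\qquad\square
$$

The images of distinct targets are at least $72\epsilon$ apart. Write $Y_\delta\subset\mathcal T$ for the image of the steady targets, so that $|Y_\delta|\ge1/(6400\epsilon)$. We next show that two close, but not too close, spacings can share few of these points.

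**Lemma 8** *Let $\delta$ and $\delta'$ both satisfy the hypotheses of Lemma 7, and suppose $g=\delta'-\delta>h$. Then $|Y_\delta\cap Y_{\delta'}|\le8g/\epsilon^2$.*

**Proof.** Use primes for the objects associated with $\delta'$. Put $L=\lceil\epsilon/g\rceil$. Cut every run into *pieces* of $L$ consecutive targets, allowing the last piece to be shorter. Since $g>\epsilon/k$, each spacing has at most

$$
\frac1{\epsilon L}+\frac1{k\epsilon}\le\frac{2g}{\epsilon^2}
$$

pieces.

Consider a common point $y(x)=y'(x')$, where $x$ and $x'$ are steady. Step backwards simultaneously from $x$ and $x'$ until at least one of them is at the beginning of its piece. After $j\le L-1$ steps, we reach the pair

$$
(x_0,x_0')=(x-j\delta,\ x'-j\delta'),\qquad |x_0-x_0'|\le128\epsilon+jg\le129\epsilon .
$$

One member of this pair begins a piece. Given that member, there are at most two choices for the other, because targets are $200\epsilon$ apart. At most $8g/\epsilon^2$ pairs can therefore arise.

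It remains to show that the pair determines the common point. Suppose that two common points $y_1,y_2$ lead to the same pair, after $j_1<j_2$ steps respectively. Steadiness of $x_0+j_1\delta$, and property (i) for $\delta'$, give

$$
(j_2-j_1)\delta'\le y_2-y_1\le(j_2-j_1)(\delta+h).
$$

This contradicts $g>h$. □

**Proposition 9** *If $200\epsilon\le d\le1/8$ and $0\le\Delta\le d$, then*

$$
G(\epsilon;d,\Delta)=\Omega\Big(\frac1\epsilon\min\Big\{1+\frac{k\Delta}\epsilon,\ \sqrt k\Big\}\Big).
$$

*If in addition $\Delta\le\epsilon/\sqrt k$, then $G(\epsilon;d,\Delta)=\Theta(1/\epsilon+k\Delta/\epsilon^2)$.*

**Proof.** Let $\mathcal T$ have error at most $\epsilon$ on the interval. Consider the spacings $d+2h\ell$ for $0\le\ell<R$, where

$$
R=1+\big\lfloor\min\{\Delta/(2h),\ 2^{-17}\sqrt k\}\big\rfloor .
$$

They all lie in the interval. By Lemma 8, each of the corresponding sets $Y_\delta$ meets the union of the others in at most

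$$
(R-1)\cdot\frac{16h(R-1)}{\epsilon^2}\le\frac{2^{-15}}\epsilon<\frac1{12800\epsilon}
$$

points. Hence $|\mathcal T|\ge R/(12800\epsilon)$, which proves the lower bound. The matching upper bound is Proposition 5(iii). □

**Corollary 10** *For all sufficiently large $N$ and all $0\le\Delta\le1/N$,*

$$
E(N,\Delta)=\Theta\big(1/N+(\Delta/N)^{2/5}\big).
$$

**Proof.** The upper bound follows from Proposition 5(ii). For the lower bound, take $\epsilon=c\max\{1/N,(\Delta/N)^{2/5}\}$ and $d=\sqrt\epsilon$, so that $k=\epsilon^{-1/2}$. For large $N$, Proposition 9 applies and gives

$$
G(\epsilon;d,\Delta)=\Omega\big(\min\{\epsilon^{-1}+\Delta\epsilon^{-5/2},\ \epsilon^{-5/4}\}\big).
$$

The first term in the minimum is at least $N/c$ when $c\le1$. So is the second, because $\epsilon\le cN^{-4/5}$. For a small enough constant $c$, more than $N$ points are needed. □

In particular, $E(N,1/N)=\Theta(N^{-4/5})$. Evenly spaced grids fall short of this by a power of $N$, even when supplemented as in Proposition 5(i).

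**Corollary 11** *For each $b>0$ there is $c>0$ such that the following holds for large $N$, with $\epsilon=cN^{-2/3}$ and $d=\sqrt\epsilon$. If $\mathcal T$ consists of points of a progression with step at least $1/N$ and at most $bN^{2/3}$ other points, then $\operatorname{err}(\mathcal T,\delta)>\epsilon$ for some $\delta\in[d,d+1/N]$.*

**Proof.** For small $c$, we have $h=2^{15}c^{3/2}/N<1/(2N)$. We can thus choose $\delta\in[d,d+1/N]$ so that $[\delta,\delta+h]$ contains no multiple of the step.

If the error at $\delta$ is at most $\epsilon$, Lemma 7 with $r=2$ supplies at least $1/(6400\epsilon)$ pairs $(y(x),y(x+\delta))$ whose differences lie in $[\delta,\delta+h]$. Each pair contains one of the additional points, and each point belongs to at most two pairs. Therefore $bN^{2/3}\ge1/(12800\epsilon)$, which fails for small $c$. □

## 5 Wide Ranges of Spacings and Kakeya Sets

Once more than about $\sqrt k$ spacings are in play, Lemma 8 no longer keeps their sets $Y_\delta$ nearly disjoint. The question then becomes how much progressions with different differences can overlap.

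Let $F_r(M)$ be the least size of a set of integers containing $r$-term arithmetic progressions with $M$ distinct positive differences. Green and Ruzsa [9] denote this quantity by $F'_r(M)$. We use two known facts.

- **(KT)** For every $\alpha>\alpha_0=1.67513\ldots$, there are $r\ge2$ and $c_\alpha>0$ such that $F_r(M)\ge c_\alpha M^{1/\alpha}$ for all $M$. This is the sum-difference theorem of Katz and Tao [10, Section 4]. See [12, Section 1] for its statement with rational slopes and [9, Section 2] for the passage to progressions.
- **(GR)** For $M\ge2$, some set of $O(r^3\log M\cdot F_r(M))$ integers contains an $r$-term progression with each of the differences $1,\dots,M$ [9, Proposition 2.1].

The following open conjecture is used only in Corollary 13(ii). It is statement (1.1) of [9] and is implied by the usual arithmetic Kakeya conjecture.

- **(AK)** For each fixed $\zeta>0$, a set of integers containing an $\lceil M^\zeta\rceil$-term progression with each of the differences $1,\dots,M$ has at least $M^{1-o(1)}$ elements.

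### 5.1 From grids to progressions

**Proposition 12** *Suppose that $200\epsilon\le d\le1/8$, $0<\Delta\le\epsilon$, and $2\le r\le k/160$. Then*

$$
G(\epsilon;d,\Delta)\ge\frac{F_r\big(\lceil2^{-32}k\Delta/\epsilon\rceil\big)}{38400\,r^3\,\epsilon}.
$$

**Proof.** Let $\mathcal T$ have error at most $\epsilon$ on the interval, and put $R=\lfloor\Delta/(2h)\rfloor$. If $R=0$, the numerator is $F_r(1)=r$, and the claim follows from $|\mathcal T|\ge1/(6400\epsilon)$. Assume $R\ge1$. Then $h\le\epsilon/2$ and $R\ge2^{-17}k\Delta/\epsilon$.

For $1\le\ell\le R$, let $\delta_\ell=d+2h\ell$. Call $y_0\in\mathcal T$ an *$\ell$-start* if there are $y_1,\dots,y_{r-1}\in\mathcal T$ with

$$
0\le y_j-y_0-j\delta_\ell\le jh\qquad(0\le j<r). \tag{4}
$$

For each $\ell$, Lemma 7 gives at least $1/(6400\epsilon)$ such starts, at least $72\epsilon$ apart.

Cover $[0,1]$ by the cells $[z,z+\epsilon)$ with $z\in\epsilon\mathbb Z\cap[0,1]$. There are at most $2/\epsilon$ cells. Let $M_z\le R$ count the indices $\ell$ for which the cell at $z$ contains an $\ell$-start. Since $\sum_zM_z\ge R/(6400\epsilon)$, at least $1/(12800\epsilon)$ cells have

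$$
M_z\ge R/25600\ge2^{-32}k\Delta/\epsilon. \tag{5}
$$

For each cell, let $A_z$ be the set of integers $m$ for which there are an index $0\le j<r$ and a point $t\in\mathcal T$ satisfying

$$
0\le t-z-jd\le2r\epsilon,\qquad 0\le t-z-jd-2hm<(r+1)h. \tag{6}
$$

Suppose that the cell contains an $\ell$-start $y_0$, and put $m_0=\lfloor(y_0-z)/(2h)\rfloor$. By (4),

$$
0\le y_j-z-jd\le\epsilon+j\Delta+jh\le2r\epsilon,
$$

and

$$
y_j-z-jd-2h(m_0+j\ell)=(y_j-y_0-j\delta_\ell)+(y_0-z-2hm_0)\in[0,(j+2)h).
$$

Thus $m_0+j\ell\in A_z$ for all $0\le j<r$. The set $A_z$ therefore contains $r$-term progressions with $M_z$ distinct differences. For every cell satisfying (5), it has at least $F_r(\lceil2^{-32}k\Delta/\epsilon\rceil)$ elements.

On the other hand, fix $j$ and $t$. The first condition in (6) allows at most $2r+1\le3r$ values of $z$. For each of these, the second allows at most $r$ values of $m$. Hence $\sum_z|A_z|\le3r^3|\mathcal T|$. Comparing the two estimates proves the claim. □

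**Corollary 13** *(i) For all sufficiently large $N$, every grid of at most $N$ points has $\operatorname{err}(\mathcal T,\delta)>N^{-0.771}$ for some $\delta$.*

*(ii) If (AK) holds, then for each fixed $\beta\in[0,1]$,*

$$
E(N,N^{-\beta})=N^{-\max\{2/3,\ 2(1+\beta)/5\}+o(1)} .
$$

**Proof.** For (i), take $\epsilon=\Delta=N^{-0.771}$ and $d=\sqrt\epsilon$. Proposition 12 and (KT), with $\alpha=1.676$, show that $\Omega(\epsilon^{-1-1/(2\alpha)})$ points are needed. This exceeds $N$ for large $N$, because $0.771(1+1/3.352)>1$.

For (ii), write $e=\max\{2/3,2(1+\beta)/5\}\le4/5$. Proposition 5 gives $E(N,N^{-\beta})=O(N^{-e})$. For the lower bound, fix $0<\xi<1/5$ and set

$$
\epsilon=N^{-e-\xi},\qquad d=\sqrt\epsilon,\qquad \Delta=\min\{N^{-\beta},\epsilon\},\qquad M=\lceil2^{-32}\Delta\epsilon^{-3/2}\rceil .
$$

The choice of $e$ gives $M/\epsilon=\Omega(N^{1+\xi})$. In particular $M\to\infty$, while $M\le k\le N$.

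Take $0<\zeta<\xi/6$ and $r=\lceil M^\zeta\rceil$, so that $2\le r\le k/160$ for large $N$. By (AK) and (GR), $F_r(M)\ge M^{1-3\zeta-o(1)}$. Proposition 12 now gives

$$
G(\epsilon;d,\Delta)\ge\epsilon^{-1}M^{1-6\zeta-o(1)}\ge N^{1+\xi-6\zeta-o(1)}>N .
$$

Since $\xi$ can be arbitrarily small, the claim follows. □

### 5.2 From progressions to grids

The $o(1)$ in Corollary 13(ii) cannot in general be replaced by a constant factor. To show this, we adapt the quadratic-residue construction of [9, Section 5]. Let $\omega(Q)$ be the number of prime factors of $Q$.

**Proposition 14** *Suppose $\epsilon\le d\le1/2$. Let $Q$ be an odd squarefree integer with $Q\le k$ and $Q\Delta\le d$. Then*

$$
G(\epsilon;d,\Delta)=O\big((2/3)^{\omega(Q)}\,k/\epsilon\big).
$$

**Proof.** Put $\epsilon'=\epsilon/10$, $K=\lceil20k\rceil$, $D=\lceil13Kd/\epsilon'\rceil$, and $\eta=d/D$. Then $D\ge13Q$ and $13K\eta\le\epsilon'$. Write each integer as $z=uD+v$ with $0\le v<D$, and define

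$$
\mathcal S=\{\eta z:\ u^2+4v\text{ is a square modulo }Q\}.
$$

For each $u$, the number of allowed residues $v$ modulo $Q$ is $\prod_{p\mid Q}(p+1)/2\le(2/3)^{\omega(Q)}Q$. At most $2/d$ values of $u$ give points in $[0,1]$. Thus $|\mathcal S\cap[0,1]|=O((2/3)^{\omega(Q)}k/\epsilon)$. This bound also absorbs $|\mathcal B_{\epsilon'}|$, since $(2/3)^{\omega(Q)}k\ge k/Q\ge1$. By Lemma 3, it suffices to show that $\mathcal S$ is $(\delta,K,\epsilon')$-passable for every $\delta\in[d,d+\Delta]$.

Write $\lceil\delta/\eta\rceil=D+b$, so that $0\le b\le D/Q+1$. Call $z=uD+v$ *locked* if $v\equiv b^2+ub\pmod Q$. Locked integers have three properties.

- If $z$ is locked, then $\eta z\in\mathcal S$, because $u^2+4v\equiv(u+2b)^2$.
- Any $2Q$ consecutive integers include a locked one, because some $Q$ consecutive ones among them have the same $u$.
- If $z$ is locked and $v+b<D$, then $z+D+b$ is locked.

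Given $x$, let $z_0$ be the first locked integer at or after $x/\eta$. Let $z_{j+1}$ be the first locked integer at or after $z_j+D+b$. The points $\eta z_j$ are at least $\delta$ apart.

Call a step a *wrap* if it starts from an integer with $v+b\ge D$. A wrap has length at most $D+b+2Q$ and increases $u$ by at least 2. Every other step has length $D+b$ and increases $u$ by 1. If $W$ of the first $K$ steps are wraps, then

$$
(K+W-1)D\le z_K-z_0\le K(D+b)+2QW .
$$

Since $2Q\le D/2$ and $Q\le K$, it follows that $W\le2+2Kb/D\le5K/Q$. Therefore

$$
\eta z_K\le x+K\delta+\eta\,(2Q+K+2QW)\le x+K\delta+13K\eta\le x+K\delta+\epsilon' .\qquad\square
$$

**Corollary 15** *For each fixed $\beta>1/3$ there is $c>0$ such that, for large $N$,*

$$
E(N,N^{-\beta})\le N^{-2/3}\exp(-c\log N/\log\log N).
$$

**Proof.** Fix $0<\xi<\min\{1/6,(\beta-1/3)/2\}$. Put $H=\exp(c\log N/\log\log N)$, $\epsilon=N^{-2/3}/H$, and $\Delta=N^{-\beta}$.

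Suppose first that $N^{-1/3-\xi}\le d\le N^{-1/3+\xi}$. Then $k$ and $d/\Delta$ are both at least $N^\xi$. Let $Q$ be the largest product of initial odd primes not exceeding $N^\xi$. Chebyshev's estimates give $\omega(Q)=\Omega(\xi\log N/\log\log N)$. Proposition 14 uses $O((2/3)^{\omega(Q)}H^{3/2}N)$ points, which is at most $N$ when $c$ is small.

For any other $d$, every $\delta\in[d,d+\Delta]$ satisfies $\min\{\delta/\epsilon,1/\delta\}\le2HN^{1/3-\xi}$. Lemmas 3 and 4(i) then give a grid with error at most $\epsilon$ and $O(H^2N^{1-\xi})=o(N)$ points. □

## 6 Related Work

The closest result is Proposition 8 of Eckstein, Gal and Reiner [5], whose cost model comes from [7]. It covers $\delta=0$ and even grids whose step divides $\delta$. Lemma 1 is a version of the sensitivity estimates in their Lemmas 3 and 7. We know of no earlier lower bound for this discretization problem, and no earlier guarantee for a grid that must serve a range of positive spacings.

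Faster algorithms for shortest paths with a prescribed number of links, such as [1], can speed up optimization on a grid but do not affect its error. Time discretization has also been studied in other settings. Fleischer and Skutella [6] use coarse time-expanded networks to approximate flows over time, and Boland et al. [3] measure the loss from discretization in service network design. Our lower bounds apply to every placement of the permitted times.

Several of our tools come from combinatorics and analysis. The count of unsteady targets in Lemma 7 is the discrete rising-sun argument. Lemma 8 is in the spirit of incidence arguments based on two curves crossing rarely, as in [11]. Proposition 12 takes a few slices through a family of nearly straight paths, following Bourgain's approach to the Kakeya problem [4], which Katz and Tao developed in [10]. The identity behind Proposition 14 is the standard one for Kakeya sets over finite fields, used with a composite modulus in [9]. Our addition there is to join the progressions into long paths with small total delay.

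Gilboa and Pinchasi [8] bound the size of unions of exact progressions with distinct differences. The paths supplied by Lemma 7 are only approximately arithmetic, and the approximation deteriorates with their length. Bakshi et al. [2] recently connected arithmetic Kakeya sets to a different algorithmic question, the performance of linear hashing.

## 7 Conclusion

The uniform $O(1/N)$ guarantee of [5] is best possible, and it can be retained precisely when the spacing is known to within $O(N^{-3/2})$. For uncertainty up to $1/N$, we have determined the best error within a constant factor. It is attained by superimposing coarse grids tuned to different spacings and adding a small set of fractions.

For unrestricted spacing, the optimal exponent lies between $2/3$ and $0.771$. Proposition 12 converts any bound $F_r(M)=\Omega(M^{1/\alpha})$ with $r$ fixed into an error bound $\Omega(N^{-2\alpha/(2\alpha+1)})$. Consequently, a single grid that beat $N^{-2/3}$ by a power of $N$ for all spacings would disprove the arithmetic Kakeya conjecture. We have not proved a converse, and the exponent $2/3$ may have an unconditional proof that uses the full length of the runs in Lemma 7. It also remains open whether the gain in Corollary 15 is available when nothing at all is known about $\delta$.
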